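# Exact mixing criteria for stochastic volatility models, with an application to the Sharpe ratio

Claude

*Autonomous unpublished manuscript*

**Abstract:** Resampling methods for statistics such as the Sharpe ratio are usually justified by a mixing condition. We determine when the returns of a stochastic volatility model are mixing. The log-volatility is any causal linear process whose innovations have all moments, and the return shocks are independent of it and have a regular density, such as the normal or Student density. Let $A$ be the transfer function, $L=\log(1+|A|^2)$ and $B=A/(1+|A|^2)^{1/2}$. For Gaussian innovations, the returns are strongly mixing, absolutely regular or interlaced $\rho$-mixing exactly when $L$ is, respectively, of vanishing mean oscillation, in the Sobolev space of order $1/2$, or continuous. For non-Gaussian innovations, discrete ones included, the pair $(L,B)$ replaces $L$. Sufficiency of the first and third criteria then uses a tail condition, which holds for bounded and for log-concave laws and cannot be replaced by sub-Gaussianity. Under that condition, summable coefficients always give interlaced $\rho$-mixing. If the returns also have a fourth moment, the sampling window method is then consistent for the Sharpe ratio.

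## 1. Introduction

Daily asset returns are nearly uncorrelated, yet large and small price changes arrive in long runs. Stochastic volatility (SV) models reproduce this by letting an unobserved process set the scale of the returns:

$$(1.1)\qquad r_t=\delta e^{x_t}\varepsilon_t,\qquad x_t=\sum_{j=0}^\infty a_jz_{t-j}.$$

Here $\delta>0$, the $a_j$ are real with $0<\sum a_j^2<\infty$, and $\{z_t\}$, $\{\varepsilon_t\}$ are independent iid sequences with mean zero and variance one. The long-memory model of Breidt, Crato and de Lima [4] has $a_j\sim Cj^{-\gamma}$ with $1/2<\gamma<1$.

Ho [12] studied the Sharpe ratio of (1.1), and of linear filters of it, without assuming that $z_t$ is Gaussian. He obtained a normal limit at rate $\sqrt n$ when $\sum|a_j|<\infty$, and at a slower rate under long memory. He noted that mixing conditions are inadequate in the second case. In the first case he left open how to justify the sampling window method [9] from summability alone, without an additional weak dependence assumption.

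Both remarks lead to one question: which of the models (1.1) are mixing? The answer matters beyond the Sharpe ratio. Strong mixing validates subsampling for essentially any statistic that has a limit law [21]. Interlaced $\rho$-mixing gives a central limit theorem for every square-integrable function of finitely many returns [2].

The usual approach is to show that $\{x_t\}$ is mixing and let the returns inherit the property (Carrasco and Chen [5], Davis and Mikosch [6]). For Gaussian $x_t$, exact criteria are due to Kolmogorov and Rozanov [16], Helson and Sarason [11], and Ibragimov and Solev (see [13]). A criterion for the interlaced condition appears in the recent preprint [25]. For non-Gaussian $x_t$, Gorodetskii [8], Withers [23] and Pham and Tran [20] give sufficient conditions; see also Heinrichs [10]. These classical conditions require an innovation density, an invertible filter and a rate of decay for the $a_j$. Without a density, even an AR(1) process can fail to be mixing [1]. In any case, this approach cannot give necessary conditions for the returns, because the shocks $\varepsilon_t$ may hide dependence that is present in $x_t$.

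The purpose of this paper is to give necessary and sufficient conditions for the returns themselves. They are stated in terms of

$$(1.2)\qquad A(\lambda)=\sum_{j\ge0}a_je^{ij\lambda},\qquad L=\log(1+|A|^2),\qquad B=\frac{A}{\sqrt{1+|A|^2}}.$$

We assume that $\varepsilon_t$ has a regular density and that $z_t$ has all moments. For strong and interlaced mixing we also use a regularity condition on the tails of $z_t$. Each of the three mixing properties is then equivalent to membership in a classical function space. The condition falls on $L$ when $z_t$ is Gaussian, and on both $L$ and $B$ otherwise. The filter need not be invertible or bounded, and $z_t$ may be discrete.

Two earlier ideas are used. Bounds on maximal correlation through Poincaré inequalities and Fisher information appear in Johnson [14] and in Klartag and Ordentlich [15]. That higher cumulants reveal the phase of a non-Gaussian filter goes back to Lii and Rosenblatt [17]. The main new step is Lemma 3, which shows that discrete innovations, seen through the shocks, behave as if they had finite Fisher information.

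Section 2 treats Gaussian volatility. The main theorem and its consequence for the Sharpe ratio are stated in Section 3 and proved in Section 4.

## 2. SV models: the Gaussian case

We take $\delta=1$, which does not affect mixing, and put $a_j=0$ for $j<0$. For $S,T\subset\mathbb Z$, write $r_S=(r_t)_{t\in S}$ and define three coefficients:

- $\alpha(S,T)$ is the supremum of $|P(E\cap F)-P(E)P(F)|$ over $E\in\sigma(r_S)$ and $F\in\sigma(r_T)$;
- $\beta(S,T)$ is the total variation distance between the law of $(r_S,r_T)$ and the product of its marginals;
- $\rho(S,T)$ is the supremum of $\operatorname{corr}(f(r_S),g(r_T))$.

Each is the supremum of its values on finite subsets of $S$ and $T$. Write $\alpha(k),\beta(k),\rho(k)$ when $S=(-\infty,0]$ and $T=[k,\infty)$. Let $\rho^*(k)$ be the supremum of $\rho(S,T)$ over all $S,T$ at distance at least $k$. Convergence of these four sequences to zero is called strong mixing, absolute regularity, $\rho$-mixing and $\rho^*$-mixing (interlaced $\rho$-mixing). Each of the last three implies strong mixing [3].

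Throughout the paper we assume the following.

**(E)** *The variable $\varepsilon_1$ has a bounded density $q$. There are $\psi\in L^2(q)$ and $K,h_0>0$ such that, for $|h|\le h_0$, the density $q_h$ of $e^h\varepsilon_1$ equals $\ell_hq$ with*
$$\|\ell_h-1-h\psi\|_{L^2(q)}\le Kh^2 .$$

The normal, Student and generalized error laws satisfy (E). The score $\psi$ is centered, and $I=E\psi(\varepsilon_1)^2$ is positive because $q$ is not scale invariant. The variable $\xi_t=\log|\varepsilon_t|-E\log|\varepsilon_t|$ has all moments. Put
$$\tau=E\xi_t^2,\qquad Y_t=\log|r_t|-E\log|r_t|=x_t+\xi_t .$$
We write $|\cdot|$ for the $\ell^2$ norm, and $L^p$ norms on the circle refer to $d\lambda/2\pi$. The constant $C$ may depend on the model, but never on $S$, $T$, $k$ or the test functions.

Let $T$ be finite, let $g$ be a bounded function of $r_T$, and put $G(x)=E[g\mid x_T=x]$. If all $|h_t|\le h_0$, then

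$$(2.1)\qquad G(x+h)=E\Big[g\prod_{t\in T}\ell_{h_t}(\varepsilon_t)\,\Big|\,x_T=x\Big].$$

Differentiating and applying Bessel's inequality gives

$$(2.2)\qquad \partial_tG(x_T)=E[g\psi(\varepsilon_t)\mid x_T],\qquad |\nabla G(x_T)|^2\le I\operatorname{var}(g\mid x_T).$$

Now suppose that $\{x_t\}$ is Gaussian. Let $S,T$ be finite and disjoint, and let $\Gamma$ be the covariance matrix of $x_{S\cup T}$. For $c>0$ put
$$R_c=(\Gamma_{SS}+c)^{-1/2}\,\Gamma_{ST}\,(\Gamma_{TT}+c)^{-1/2}.$$
Its singular values are the canonical correlations of $x_t$ plus white noise of variance $c$. We claim that

$$(2.3)\qquad \|R_\tau\|\le\rho(S,T)\le\|R_{1/I}\|,\qquad \beta(S,T)\le C\|R_1\|_{HS},$$

where $HS$ denotes the Hilbert–Schmidt norm. The first part extends the Kolmogorov–Rozanov theorem to a hidden Gaussian process. For normal shocks $\tau=\pi^2/8$ and $I=2$, so it determines $\rho(S,T)$ within a factor $\pi^2/4$.

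The lower bound follows by taking linear functions of the $Y_t$. For the upper bounds it suffices to use smooth test functions with compact support away from the coordinate hyperplanes. Their conditional expectations are smooth with bounded derivatives.

Let $F,G$ correspond to $f(r_S),g(r_T)$. Write $x_{S\cup T}=\Gamma^{1/2}\zeta$ with $\zeta$ standard normal, and let $J_p$ be the projection on the $p$th Wiener chaos of $\zeta$. The Hermite expansion gives
$$\operatorname{cov}(f,g)=\operatorname{cov}(F,G)=\sum_{p\ge0}\frac1{p+1}E\langle J_p\nabla F,\Gamma_{ST}J_p\nabla G\rangle .$$
The same formula for $\operatorname{var}F$, together with (2.2), gives
$$\sum_{p\ge0}\frac1{p+1}E\langle J_p\nabla F,(\Gamma_{SS}+I^{-1})J_p\nabla F\rangle\le\operatorname{var}F+I^{-1}E|\nabla F|^2\le\operatorname{var}f .$$
The corresponding bound holds for $g$. By the Cauchy–Schwarz inequality, $\rho(S,T)\le\|R_{1/I}\|$.

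For the bound on $\beta$ we may assume $\|R_1\|_{HS}\le1/2$. Let $\Gamma_s$ be $\Gamma$ with its off-diagonal blocks multiplied by $s\in[0,1]$, and let $E_s$ refer to the model with $x_{S\cup T}=\Gamma_s^{1/2}\zeta$. Take a test function $g(r_{S\cup T})$ with $|g|\le1$, and put $M_s=E_s\nabla^2G$. Gaussian integration by parts and (2.1) give
$$\Gamma_s^{1/2}M_s\Gamma_s^{1/2}=E_s[g(\zeta\zeta^\top-1)],\qquad(\Gamma_s^{1/2}M_s)_{ut}=E_s[g\zeta_u\psi(\varepsilon_t)],$$
$$(M_s)_{ut}=E_s[g\psi(\varepsilon_u)\psi(\varepsilon_t)]\quad(u\ne t),\qquad (M_s)_{tt}=\lim_{h\to0}h^{-2}E_s[g\,(\ell_h+\ell_{-h}-2)(\varepsilon_t)].$$
By Bessel's inequality and (E), these three matrices have bounded Hilbert–Schmidt norms. Hence so does $(\Gamma_s+1)^{1/2}M_s(\Gamma_s+1)^{1/2}$. Since $\Gamma_s+1\ge\frac12(\Gamma_0+1)$, the Gaussian interpolation formula yields
$$\Big|\frac d{ds}E_sg\Big|=\tfrac12\big|\operatorname{tr}((\Gamma_1-\Gamma_0)M_s)\big|\le\|R_1\|_{HS}\,\|(\Gamma_0+1)^{1/2}M_s(\Gamma_0+1)^{1/2}\|_{HS}\le C\|R_1\|_{HS}.$$
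Integration over $s$ completes the proof of (2.3).

To turn (2.3) into spectral conditions we recall some classical facts [19, 22]. Let VMO be the space of functions on the circle whose mean oscillation over arcs tends to zero uniformly with the arc length. Let
$$W^{1/2}=\Big\{f\in L^2:\ \sum_n|n||\hat f(n)|^2<\infty\Big\}\subset\mathrm{VMO}.$$
Both spaces are preserved by harmonic conjugation and by composition with Lipschitz maps. If $f\in\mathrm{VMO}$, then $e^{|f|}\in L^p$ for all $p<\infty$. From now on $(\mathfrak S,\mathcal X)$ denotes either of the pairs
$$(\text{compact operators},\ \mathrm{VMO}),\qquad(\text{Hilbert–Schmidt operators},\ W^{1/2}),$$
and $\|\cdot\|_{\mathfrak S}$ is the operator norm or the Hilbert–Schmidt norm accordingly.

Consider a stationary sequence with spectral density $w$, where $\log w\in L^1$. Let $R(k)$ be the orthogonal projection from its linear span over $[k,\infty)$ to its linear span over $(-\infty,0]$. The theorems of Helson–Sarason and Ibragimov–Solev [13, 19] state that $R(1)\in\mathfrak S$ if and only if $w=|P|^2e^f$, where $f\in\mathcal X$ is real and $P$ is a polynomial whose zeros lie on the circle. In that case $\|R(k)\|_{\mathfrak S}\to0$.

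For $w=c+|A|^2$, the function $|P|^{-2}=e^f/w$ is integrable, so $P$ is constant. Also $\log w$ and $L$ are Lipschitz functions of each other. Therefore, for every $c>0$,

$$(2.4)\qquad R(1)\in\mathfrak S\iff L\in\mathcal X .$$

By (2.3) and (2.4), the Gaussian SV model is $\rho$-mixing if $L\in\mathrm{VMO}$ and absolutely regular if $L\in W^{1/2}$. If $S,T$ are at distance at least $k$, then $\|R_{1/I}\|\le I\,\||A|^2-P\|_\infty$ for every trigonometric polynomial $P$ of degree less than $k$. So the model is $\rho^*$-mixing if $L$ is continuous.

## 3. SV models with general innovations

We now allow $z_t$ to be non-Gaussian. Some statements use the following tail condition.

**(Z)** *There is $u_0>0$ such that, for all $u\ge u_0$,*
$$P(z_1>u+u_0)\le\tfrac12P(z_1>u),\qquad P(z_1<-u-u_0)\le\tfrac12P(z_1<-u).$$

Bounded laws, log-concave laws, finite normal mixtures and standardized Poisson laws satisfy (Z). It implies that all moments are finite. Below, "continuous" means equal almost everywhere to a continuous function.

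**Theorem.** *In the model (1.1), assume (E) and that $z_1$ has finite moments of all orders.*

(i) *Suppose $z_1$ is Gaussian. Then*

- *$\{r_t\}$ is strongly mixing $\iff$ it is $\rho$-mixing $\iff L\in\mathrm{VMO}$;*
- *$\{r_t\}$ is absolutely regular $\iff L\in W^{1/2}$;*
- *$\{r_t\}$ is $\rho^*$-mixing $\iff L$ is continuous.*

(ii) *Suppose $z_1$ is not Gaussian. Then*

- *under (Z), $\{r_t\}$ is strongly mixing $\iff$ it is $\rho$-mixing $\iff L,B\in\mathrm{VMO}$;*
- *with or without (Z), $\{r_t\}$ is absolutely regular $\iff L,B\in W^{1/2}$;*
- *under (Z), $\{r_t\}$ is $\rho^*$-mixing $\iff L$ and $B$ are continuous $\iff A$ is continuous.*

*The conditions on $L$ and $B$ remain necessary without (Z).*

(iii) *There is a model with normal $\varepsilon_1$, sub-Gaussian $z_1$ having a smooth density, and $\sum|a_j|<\infty$, which is not strongly mixing.*

Under (Z) the proof also gives the rate

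$$(3.1)\qquad \rho^*(k)\le C\inf_P\|A-P\|_\infty\le C\sum_{j\ge k}|a_j|,$$

where $P$ ranges over real polynomials in $e^{i\lambda}$ of degree less than $k$. Thus, under (E) and (Z), every short-memory model in the sense of [12] is $\rho^*$-mixing, even when $\{x_t\}$ is not strongly mixing. Part (iii) shows that the exponential moment condition used in [12] cannot replace (Z).

Several other cases can be read off.

- If $A$ is bounded, then $L,B\in\mathcal X$ is equivalent to $A\in\mathcal X$. A non-Gaussian short-memory model is therefore absolutely regular exactly when $\sum ja_j^2<\infty$.
- Strong mixing forces $A\in L^p$ for all $p<\infty$, and hence $\sum_{j<n}a_j=O(n^{1/p})$. This excludes $a_j\sim Cj^{-\gamma}$ with $\gamma<1$.
- The boundary case $a_j=1/(j+1)$ is absolutely regular but not $\rho^*$-mixing. Indeed, $A$ is unbounded, while $|A'|^2/(1+|A|^2)$ is integrable over the unit disc. So $L$ and $B$ are boundary values of functions with finite Dirichlet integral.
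- Let $A$ be an infinite Blaschke product with real zeros. The returns are iid if $z_1$ is Gaussian. For every other innovation law in the theorem they are not strongly mixing, since the only inner functions in VMO are finite Blaschke products.

The theorem does not cover dependence between $\{z_t\}$ and $\{\varepsilon_t\}$, and we do not claim that (Z) is the weakest possible tail condition.

Whenever the theorem gives strong mixing, the subsampling theorem of Politis and Romano [21] applies to the returns, with no smoothness required of the statistic. For the Sharpe ratio we can also include the linear filter of [12]. Let

$$(3.2)\qquad y_t=\mu+\sum_{j\ge0}b_jr_{t-j},\qquad0<\sum|b_j|<\infty,\qquad SR=\frac{\mu-r_f}{\sigma_y},$$

where $\sigma_y^2=\operatorname{var}y_t$ and $r_f$ is the risk-free rate. Let $\widehat{SR}_{i,l}$ be the sample Sharpe ratio of $y_i,\dots,y_{i+l-1}$, and put $\widehat{SR}_n=\widehat{SR}_{1,n}$.

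**Corollary.** *Assume (E), (Z), $Er_1^4<\infty$, and that $A$ is continuous, as it is when $\sum|a_j|<\infty$. Then $\sqrt n(\widehat{SR}_n-SR)\xrightarrow{d}N(0,\omega^2)$ for some $\omega\ge0$. If $l\to\infty$ and $l/n\to0$, the empirical distribution of*
$$\sqrt l\,(\widehat{SR}_{i,l}-\widehat{SR}_n),\qquad1\le i\le n-l+1,$$
*converges weakly in probability to the same limit.*

The interquartile range of the window statistics, divided by that of $N(0,1)$, therefore estimates $\omega$ consistently. This answers the question of [12] under (E) and (Z). For sample means of functionals of linear processes, a different route that avoids mixing was developed by Zhang, Ho, Wendler and Wu [24].

## 4. Proofs

Sufficiency in (i) was proved in Section 2. We first express the condition on $(L,B)$ through an operator, and then prove the remaining assertions.

### 4.1. The criterion in operator form

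For a finitely supported sequence $v$, put
$$(A^*v)_j=\sum_ta_{t-j}v_t,\qquad\|v\|_Y^2=\tau|v|^2+|A^*v|^2=\operatorname{var}\sum_tv_tY_t .$$
We identify $v$ with $\sum v_tY_t$. Let $\mathcal V_k$ be the closed linear span of $\{Y_t:t\ge k\}$, which has finite codimension in $\mathcal V_1$. Define
$$\mathcal H:\mathcal V_1\to\ell^2(\mathbb Z_{\le0}),\qquad\mathcal Hv=((A^*v)_j)_{j\le0}.$$
This is the orthogonal projection on the span of $\{z_j:j\le0\}$. Let $\mathcal H_k$ be its restriction to $\mathcal V_k$.

**Lemma 1.** *$\mathcal H\in\mathfrak S$ if and only if $L,B\in\mathcal X$. In that case $A\in L^4$ and $\|\mathcal H_k\|_{\mathfrak S}\to0$.*

*Proof.* Different values of $\tau>0$ give equivalent norms, so take $\tau=1$. The span of $\{Y_t:t\le0\}$ lies in that of $\{z_j,\xi_j:j\le0\}$, and these $\xi_j$ are orthogonal to $\mathcal V_1$. Thus $R(1)$ factors through $\mathcal H$. By (2.4), $\mathcal H\in\mathfrak S$ implies $L\in\mathcal X$. We may therefore assume $L\in\mathcal X$, which gives $A\in L^4$.

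Let $O$ be the outer function with $|O|^2=e^L$. Its phase $\theta=O/|O|=\exp(i\tilde L/2)$ belongs to $\mathcal X$, where $\tilde L$ is the conjugate function. After complexification, $v\mapsto O\sum v_te^{it\lambda}$ maps $\mathcal V_k$ isometrically onto $e^{ik\lambda}H^2$. Under this map, $\mathcal H$ becomes the Hankel operator with symbol $\bar A/O=\bar B\bar\theta$.

Let $\mathcal A$ be the set of bounded symbols whose Hankel operators lie in $\mathfrak S$. If $P_\pm$ are the Riesz projections, then
$$P_-fgP_+=(P_-fP_+)(P_+gP_+)+(P_-fP_-)(P_-gP_+),$$
so $\mathcal A$ is an algebra. It contains $H^\infty$. Moreover, a bounded $f$ lies in $\mathcal X$ if and only if $f,\bar f\in\mathcal A$. For VMO this is due to Hartman and Sarason [19, 22], and for $W^{1/2}$ it is a direct computation.

Hence $\theta,\bar\theta\in\mathcal A$. Since $A/O\in H^\infty$, also $B=\theta A/O\in\mathcal A$. It follows that
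$$\bar B\bar\theta\in\mathcal A\iff\bar B\in\mathcal A\iff B\in\mathcal X.$$
The last assertion holds because $\bigcap_k\mathcal V_k=\{0\}$. □

### 4.2. Necessity

We use the moment comparison for polynomial chaos [18, Section 3]. If $Q$ is a polynomial of degree at most $p$ in the $z_j$ and $\xi_j$, or an $L^2$ limit of such polynomials, then

$$(4.1)\qquad\|Q\|_4\le C_p\|Q\|_2 .$$

Let $\mathcal U$ be the closure of the centered polynomials of degree at most $p$ in $\{Y_t:t\le0\}$. Let $P_{\mathcal U}:\mathcal V_1\to\mathcal U$ be the orthogonal projection.

By Davydov's covariance inequality and (4.1), the restriction of $P_{\mathcal U}$ to $\mathcal V_k$ has norm at most $C\alpha(k)^{1/2}$. So strong mixing makes $P_{\mathcal U}$ compact.

Next take orthonormal $V_1,\dots,V_n\in\mathcal V_k$, and put
$$U_i=P_{\mathcal U}V_i,\qquad s=\sum\|U_i\|_2^2,\qquad Q=\sum U_iV_i.$$
Then $EQ=s$. By (4.1) and the Paley–Zygmund inequality, $P(|Q|\ge s/2)\ge c_0>0$, with $c_0$ independent of $k$ and the $V_i$. If past and future are made independent, the second moment of $Q$ equals $s$. Hence $\beta(k)\ge c_0-4/s$. When $\beta(k)\le c_0/2$, this gives $s\le8/c_0$. So absolute regularity makes $P_{\mathcal U}$ Hilbert–Schmidt.

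In both cases $P_{\mathcal U}\in\mathfrak S$. Taking $p=1$ and using (2.4), we obtain $L\in\mathcal X$.

For the interlaced condition we use Bradley's theorem [2] that a centered, square-integrable, stationary $\rho^*$-mixing sequence, real or complex, has a continuous spectral density. Applied to $\{Y_t\}$, it shows that $L$ is continuous. This completes (i).

Now let $z_1$ be non-Gaussian. Some cumulant $\kappa_m$ with $m\ge3$ is nonzero, because the normal law is determined by its moments. Under any of the mixing conditions, we already know that $L\in\mathrm{VMO}$, so $A\in L^4$.

For $n\in\mathbb Z$, let $N_t=N_t^{(n)}$ be the Wick (Appell) product of $m-2$ copies of $Y_{t-|n|}$ and one copy of $Y_{t-|n|+n}$. It is a centered polynomial of degree $m-1$ in these variables. The diagram formula [7] expresses the expected product of two Wick products as a sum of products of joint cumulants, taken over the partitions in which every block meets both factors. In particular,
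$$E[N_tz_{t-j}]=\kappa_m\,a_{j-|n|}^{m-2}\,a_{j-|n|+n}=:c_j^{(n)}.$$
This sequence is summable, so $C_n(\lambda)=\sum_jc_j^{(n)}e^{ij\lambda}$ is continuous.

The $C_n$ have no common zero. If $C_n(\lambda_0)=0$ for all $n$, then all Fourier coefficients of
$$A(\lambda)\sum_{j\ge0}a_j^{m-2}e^{ij(\lambda_0-\lambda)}$$
vanish. This is impossible, since a nonzero $H^2$ function and its conjugate are nonzero almost everywhere. By compactness we can fix a finite set of indices $n$ for which $\sum_n|C_n|^2>0$ everywhere.

We next check that

$$(4.2)\qquad\sum_t|EN_0N_t|<\infty .$$

Apart from a contribution of the $\xi_j$ at finitely many $t$, the cumulant of a block is a multiple of $\sum_jf_jf'_{j+t}$, where $f$ and $f'$ are products of shifts of $(a_j)$. This is square-summable in $t$. If both products have one factor, the reason is that $A\in L^4$. Otherwise one of them is summable and Young's inequality applies. Partitions with at least two blocks therefore give summable terms. For the one-block partition, both $f$ and $f'$ are summable, since $m-1\ge2$. This proves (4.2).

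Take $p=m-1$. By (4.2), the map $U\mapsto(EN_tU)_{t\le0}$ is bounded from $\mathcal U$ to $\ell^2$. For $V\in\mathcal V_1$ and $t\le0$,
$$E[N_tP_{\mathcal U}V]=E[N_tV]=\sum_{j\le0}c^{(n)}_{t-j}(\mathcal HV)_j=(\mathcal T_n\mathcal HV)_t ,$$
where $\mathcal T_n$ is the Toeplitz operator on $\ell^2(\mathbb Z_{\le0})$ with symbol $C_n$. Thus $P_{\mathcal U}\in\mathfrak S$ implies $\mathcal T_n\mathcal H\in\mathfrak S$.

Since the symbols are continuous, $\sum_n\mathcal T_n^*\mathcal T_n$ differs by a compact operator from the Toeplitz operator with symbol $\sum_n|C_n|^2$, which is invertible. It is therefore Fredholm, and so invertible modulo operators of finite rank. Hence $\mathcal H\in\mathfrak S$, and Lemma 1 gives $L,B\in\mathcal X$.

Finally, suppose that $\{r_t\}$ is $\rho^*$-mixing. Then so is $\{N_t+cY_t\}$ for each complex $c$. By Bradley's theorem and polarization, $(EN_0Y_t)_t$ is the Fourier sequence of a continuous function. That function is $\bar C_nA$ plus a trigonometric polynomial. Since $\sum_n|C_n|^2>0$, it follows that $A$ is continuous.

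### 4.3. Sufficiency

Call a family $(X_j)$ *Bessel with bound $M$* if $\|\sum c_jX_j\|_2\le M|c|$ for all finitely supported $c$. Equivalently, $\sum_j(EgX_j)^2\le M^2Eg^2$ for all $g$. The next lemma linearizes many likelihood ratios at once.

**Lemma 2.** *Let $(d_i)_{i\in\mathbb Z}$ be real with Fourier series $D\in L^4$, and let $e_i\ge0$ have finite sum $\bar e$. Let $T$ be finite, and let $|\Delta_j|\le\Lambda$ for $j\in J\subset\mathbb Z$. Suppose that the $w_{tj}\in L^2(q)$ are centered and*
$$\|w_{tj}-\Delta_jd_{t-j}\psi\|_{L^2(q)}\le e_{t-j},\qquad t\in T,\ j\in J .$$
*Then, with $M=\Lambda\sqrt I\|D\|_4+\bar e$, the family*
$$X_j=\prod_{t\in T}(1+w_{tj}(\varepsilon_t))-1-\Delta_j\sum_{t\in T}d_{t-j}\psi(\varepsilon_t),\qquad j\in J,$$
*is Bessel with bound $\bar e+M^2\exp(M^2/2)$.*

*Proof.* Expand the products. Terms involving different subsets of $T$ are orthogonal. By Young's inequality, the first-order terms of $\sum c_jX_j$ have norm at most $\bar e|c|$.

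Put $w_{tj}=\Delta_jd_{t-j}\psi$ for $t\notin T$, and let $K_{jl}=\sum_{t\in\mathbb Z}\langle w_{tj},w_{tl}\rangle$. Parseval's identity and Young's inequality give
$$\Big(\sum_lK_{jl}^2\Big)^{1/2}\le\Lambda^2I\|D\|_4^2+2\Lambda\sqrt I\,|d|\,\bar e+\bar e^2\le M^2 .$$
Thus $\sum_l|K_{jl}|^p\le M^{2p}$ for $p\ge2$. The terms of order $p$ have squared norm at most
$$\frac1{p!}\sum_{t_1,\dots,t_p\in\mathbb Z}\Big\|\sum_jc_j\,w_{t_1j}\otimes\dots\otimes w_{t_pj}\Big\|^2=\frac1{p!}\sum_{j,l}c_jc_lK_{jl}^p\le\frac{M^{2p}}{p!}|c|^2 .$$
Summing over $p\ge2$ proves the lemma. □

If $z_1$ had finite Fisher information, the next lemma would follow from integration by parts in the $z_j$. We replace that step by a finite change in $z_j$, compensated by a change in the shocks.

**Lemma 3.** *Suppose $A\in L^4$. Let $T\subset[1,\infty)$ be finite and let $g$ be a bounded function of $r_T$. Let $E'$ denote expectation given $(z_j)_{j\le0}$, and put $v_t=E'[g\psi(\varepsilon_t)]1_T(t)$. Then*
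$$\sum_{j>0}(A^*v)_j^2\le C\,E'g^2 .$$

*Proof.* Choose compact intervals $U_0$ and $U_1$, each of positive probability under $z_1$, with $U_0$ strictly to the left of $U_1$. Let $\nu_i$ be the conditional law on $U_i$ and $m_i$ its mean. Put $\chi_i=1_{U_i}/P(z_1\in U_i)$ and $\Lambda=\operatorname{diam}(U_0\cup U_1)$.

Iterating (E) shows that $q_h\ll q$ for every real $h$. Hence the continuous function $\pi(h)=\int\min(q,q_h)$ is positive. Put
$$\varphi_h=\frac{\min(q,q_h)}{\pi(h)\,q}.$$
These functions have mean one under $q$, and are uniformly bounded for bounded $h$. Multiplication by $e^h$ carries the density $\varphi_{-h}q$ to $\varphi_hq$.

Choose $n_0$ such that $\Lambda|a_i|\le h_0$ for $i\ge n_0$. For $|\Delta|\le\Lambda$, with all products restricted to $t\in T$, define
$$\Pi_j^-(\Delta)=\prod_{0\le t-j<n_0}\varphi_{-\Delta a_{t-j}}(\varepsilon_t),\qquad
\Pi_j^+(\Delta)=\prod_{0\le t-j<n_0}\varphi_{\Delta a_{t-j}}(\varepsilon_t)\prod_{t-j\ge n_0}\ell_{\Delta a_{t-j}}(\varepsilon_t).$$
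Raising $z_j$ by $\Delta$ multiplies $r_t$ by $e^{\Delta a_{t-j}}$. Therefore

$$(4.3)\qquad E'[g\,\Pi_j^-(\Delta)\mid z_j=u+\Delta]=E'[g\,\Pi_j^+(\Delta)\mid z_j=u].$$

Integrating the two values of $z_j$ against $\nu_1$ and $\nu_0$ gives

$$(4.4)\qquad\int E'[g\chi_1(z_j)\Pi_j^-(z_j-u)]\,\nu_0(du)=\int E'[g\chi_0(z_j)\Pi_j^+(u-z_j)]\,\nu_1(du).$$

Put $\Psi_j=\sum_{t\in T}a_{t-j}\psi(\varepsilon_t)$. Apply Lemma 2 with $d=0$ and with $d=a$, taking $e_i$ constant for $0\le i<n_0$ and $e_i=K\Lambda^2a_i^2$ otherwise. It shows that
$$\Pi_j^-(\Delta_j)-1\qquad\text{and}\qquad\Pi_j^+(\Delta_j)-1-\Delta_j\Psi_j$$
are Bessel families, uniformly over all choices with $|\Delta_j|\le\Lambda$.

Use this in (4.4), conditionally on all the $z_j$, and then apply Minkowski's inequality in $u$. With $\chi(u)=\chi_0(u)(m_1-u)$, we obtain
$$E'[g\chi(z_j)\Psi_j]=E'[g(\chi_1-\chi_0)(z_j)]+\eta_j,\qquad\sum_{j>0}\eta_j^2\le CE'g^2 .$$
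Each of the families $(\chi_1-\chi_0)(z_j)$ and $(\chi(z_j)-E\chi(z_1))\Psi_j$ is orthogonal with bounded norms. Since $E\chi(z_1)=m_1-m_0>0$, it follows that $\sum_{j>0}(E'[g\Psi_j])^2\le CE'g^2$. Finally, $E'[g\Psi_j]=(A^*v)_j$. □

Bessel's inequality also gives $|v|^2\le IE'g^2$. Hence $\|v\|_Y^2\le CE'g^2+|\mathcal Hv|^2$. If $T\subset[k,\infty)$ and $\|\mathcal H_k\|\le1/2$, we conclude that

$$(4.5)\qquad\|v\|_Y^2\le C\,E'g^2 .$$

The tail condition enters only through the following form of the Poincaré inequality.

**Lemma 4.** *Under (Z), there are a constant $\Lambda$ and a variable $z_1'$, on an enlarged probability space, such that $|z_1'-z_1|\le\Lambda$ and, for every bounded $f$,*
$$\operatorname{var}f(z_1)\le49\,E(f(z_1')-f(z_1))^2 .$$

*Proof.* Write $z_1=Q(U)$, with $Q$ the quantile function and $U$ uniform. Put $U'=2U$ if $U<1/4$, and $U'=2U-1$ if $U>3/4$. Otherwise draw $U'$ independently and uniformly from $M=[1/4,3/4]$. Let $z_1'=Q(U')$. By (Z), doubling a tail probability moves the quantile by a bounded amount, so $z_1'-z_1$ is bounded.

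Let $\phi=f\circ Q-c$, with $c$ chosen so that $\int_M\phi=0$. Put $\eta^2=E(\phi(U')-\phi(U))^2$. Then
$$\|\phi1_M\|_2\le\eta,\qquad\|\phi1_{M^c}\|_2\le\eta+2^{-1/2}\|\phi\|_2 .$$
Adding these inequalities gives $\|\phi\|_2\le7\eta$. □

**A variance bound.** Assume (Z). Let $T$ be finite, let $g$ be a bounded centered function of $r_T$, and let $J\subset J'\subset\mathbb Z$. Let $E'$ denote expectation given $z_{J'}$, and put $F=E'g$ and $v_t=E'[g\psi(\varepsilon_t)]1_T(t)$. Suppose that $d_{t-j}=a_{t-j}$ for $t\in T$, $j\in J$, and that $\|D\|_4\le\min(1,h_0/\Lambda)$. Then

$$(4.6)\qquad E\big(F-E[F\mid z_{J'\setminus J}]\big)^2\le C\,E\sum_{j\in J}(A^*v)_j^2+C\|D\|_4^4\,Eg^2 .$$

To prove this, construct the pairs $(z_j,z_j')$ of Lemma 4 independently. Put $\Delta_j=z_j'-z_j$, and let $F^{(j)}$ be $F$ with $z_j$ replaced by $z_j'$. By the Efron–Stein inequality and Lemma 4, the left side of (4.6) is at most $49E\sum_{j\in J}(F^{(j)}-F)^2$.

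Fix $z_{J'}$ and the $\Delta_j$. Since $\sup|d_i|\le\|D\|_4$, (2.1) gives

$$(4.7)\qquad F^{(j)}-F=E'\Big[g\Big(\prod_{t\in T}\ell_{\Delta_ja_{t-j}}(\varepsilon_t)-1\Big)\Big]=\Delta_j(A^*v)_j+E'[gX_j].$$

By Lemma 2 with $e_i=K\Lambda^2d_i^2$, the $X_j$ are Bessel with bound $C\|D\|_4^2$. This proves (4.6).

**$\rho$-mixing.** Assume (Z) and $L,B\in\mathrm{VMO}$. Let $P_k$ be the Fejér mean of $A$ of degree $k-1$. By Lemma 1, $\|\mathcal H_k\|\to0$ and $\|A-P_k\|_4\to0$.

Take $T\subset[k,\infty)$, $J=J'=\mathbb Z_{\le0}$ and $D=A-P_k$. For large $k$, (4.5) and (4.6) give
$$\operatorname{var}F\le C\big(\|\mathcal H_k\|^2+\|A-P_k\|_4^4\big)Eg^2 .$$
Given $z_{\le0}$, the past and future returns are independent. So $\operatorname{cov}(f,g)=\operatorname{cov}(f,F)$ for every square-integrable function $f$ of the past returns. Hence $\rho(k)\to0$.

**$\rho^*$-mixing.** Assume (Z). Let $P$ be as in (3.1), and put $D=A-P$ and $\eta=\|D\|_\infty$. It suffices to prove (3.1) for small $\eta$.

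Let $T^\circ=\{t-i:t\in T,\ 0\le i<k\}$, and apply (4.6) with $J'=\mathbb Z$ and $J=\mathbb Z\setminus T^\circ$. For $j\in J$ we have $(A^*v)_j=\sum_td_{t-j}v_t$. Thus $\sum_{j\in J}(A^*v)_j^2\le\eta^2|v|^2\le I\eta^2E'g^2$, and
$$\big\|E[g\mid z]-E[g\mid z_{T^\circ}]\big\|_2\le C\eta\|g\|_2 .$$
The same holds for a centered function $f$ of $r_S$.

If $S$ and $T$ are at distance at least $k$, then $S^\circ$ and $T^\circ$ are disjoint. So $E[f\mid z_{S^\circ}]$ and $E[g\mid z_{T^\circ}]$ are independent. Since $Efg=E\big(E[f\mid z]E[g\mid z]\big)$, we get $|Efg|\le C\eta\|f\|_2\|g\|_2$. This proves (3.1). If $A$ is continuous, Fejér's theorem gives $\rho^*(k)\to0$.

**Absolute regularity.** Suppose $L,B\in W^{1/2}$. Condition (Z) is not assumed here. We first show that

$$(4.8)\qquad s_n^2:=\sum_{i\ge n}a_i^2\le Cn^{-3/4}.$$

Since $A=Be^{L/2}$, we have $|A(\lambda+h)-A(\lambda)|\le f_1f_2$, where
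$$f_1=|B(\lambda+h)-B(\lambda)|+|L(\lambda+h)-L(\lambda)|,\qquad f_2=e^{L(\lambda+h)/2}+e^{L(\lambda)/2}.$$
Membership in $W^{1/2}$ gives $\int f_1^2\le C|h|$. Both $f_1$ and $f_2$ are bounded in each $L^p$, $p<\infty$, uniformly in $h$. By Hölder's inequality,
$$\sum_ja_j^2(2-2\cos jh)\le\Big(\int f_1^2\Big)^{3/4}\Big(\int f_1^2f_2^8\Big)^{1/4}\le C|h|^{3/4}.$$
Averaging over $0<h<2/n$ proves (4.8).

Let $k$ be large and let $T\subset[k,\infty)$ be finite. Let $p_z$ be the conditional density of $r_T$ given $z=z_{\le0}$. For $j\le0$, let $z^{(j)}$ be $z$ with $z_j$ replaced by an independent copy, and let $\Delta_j$ be the change. Let $\eta_j$ be the norm of the functional $v\mapsto(\mathcal Hv)_j$ on $\mathcal V_k$, so that $\sum\eta_j^2=\|\mathcal H_k\|_{HS}^2$.

Suppose first that $|\Delta_j|s_{k-j}\le h_0$. Then (4.7) holds. Expanding the single product and using (E) gives $\|X_j\|_2\le C\Delta_j^2s_{k-j}^2$. By (4.5), for all bounded $g$,
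$$\Big|\int g\,(p_{z^{(j)}}-p_z)\Big|\le C\big(|\Delta_j|\eta_j+\Delta_j^2s_{k-j}^2\big)\Big(\int g^2p_z\Big)^{1/2}.$$
This bounds the $\chi^2$ divergence, and hence the squared Hellinger distance:
$$\|\sqrt{p_{z^{(j)}}}-\sqrt{p_z}\|_2^2\le C\big(\Delta_j^2\eta_j^2+\Delta_j^4s_{k-j}^4\big).$$
The last inequality also holds when $|\Delta_j|s_{k-j}>h_0$, because its left side is at most 2.

Let $\tilde z$ be an independent copy of $z$. Conditional independence of past and future returns given $z$, and convexity of total variation, give
$$\beta(\mathbb Z_{\le0},T)\le E\|\sqrt{p_z}-\sqrt{p_{\tilde z}}\|_2.$$
Apply the Efron–Stein inequality to $\sqrt{p_z}$ pointwise, integrate, and take the supremum over $T$. We obtain
$$\beta(k)^2\le C\Big(\|\mathcal H_k\|_{HS}^2+\sum_{n\ge k}s_n^4\Big).$$
The right side tends to zero by Lemma 1 and (4.8). This completes (ii).

### 4.4. Proof of (iii)

For $i\ge1$ put
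$$u_i=2^{2^i},\qquad p_i=e^{-u_i^2},\qquad n_i=\lfloor1/p_i\rfloor,\qquad m_i=2n_i,$$
and let $m_0=0$. Let the iid variables $\zeta_t$ take the value $u_i$ with probability $p_i$, and be zero otherwise. Let $\{\eta_t\}$ be an independent iid sequence with a smooth density supported in $[0,1]$. Define
$$x_t=\sum_{l\ge0}8^{-l}(\zeta_{t-m_l}+\eta_{t-m_l}),$$
and let $\varepsilon_t$ be standard normal. The innovations are sub-Gaussian and have a smooth density. Standardizing them only changes $\delta$ and rescales the coefficients.

Let $S_i=(-n_i,0]$ and $T_i=S_i+m_i$. Say that $t\in S_i\cup T_i$ has *mark* $l\in\{0,\dots,i\}$ if $\zeta_{t-m_l}=u_i$. With probability tending to one as $i\to\infty$, all of the following hold on $S_i\cup T_i$.

- No $t$ has two marks. The failure probability is at most $2n_i(i+1)^2p_i^2$.
- We have $|\varepsilon_t|\le2u_i$ for all $t$, and $|\varepsilon_t|\ge e^{-i}$ for marked $t$. The failure probability is at most $4n_ie^{-2u_i^2}+2(i+1)e^{-i}$.
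- Values $\zeta>u_i$ contribute at most 1 to each $x_t$. Their expected total contribution is at most $3n_i\sum_{l>i}u_lp_l$, which tends to zero.

The $\eta$'s and the values $\zeta<u_i$ contribute $O(u_{i-1})=o(8^{-i}u_i)$ to $x_t$. Values $\zeta=u_i$ at lags $m_l$ with $l>i$ contribute at most $8^{-i}u_i/7$. So, on the event above and for large $i$, the quantity $u_i^{-1}\log|r_t|$ is at most $8^{-i}/4$ if $t$ is unmarked. It is within $8^{-i}/4$ of $8^{-l}$ if $t$ has mark $l$.

Consequently the two events
$$\{\log|r_t|>u_i/2\text{ for some }t\in S_i\},\qquad\{\tfrac12<8^iu_i^{-1}\log|r_t|<2\text{ for some }t\in T_i\}$$
both agree with $\{\zeta_s=u_i\text{ for some }s\in S_i\}$, up to probability $o(1)$. The probability of the last event tends to $1-e^{-1}$. Since $\min T_i\to\infty$, we have $\alpha(k)\ge e^{-1}(1-e^{-1})$ for every $k$. This finishes the proof of the Theorem. □

### 4.5. Proof of the Corollary

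By the Theorem, $\{r_t\}$ is $\rho^*$-mixing. For a stationary sequence put
$$\|X\|_*=\sup_nn^{-1/2}\Big\|\sum_{t=1}^n(X_t-EX_t)\Big\|_2 .$$
The sequences $\{r_t\}$ and $\{r_tr_{t+h}\}$, $h\ne0$, are orthogonal, and $\{r_t^2\}$ has a continuous spectral density [2]. Their seminorms therefore have a common bound. It follows that $\{y_t\}$ and $\{(y_t-\mu)^2\}$ have finite seminorms. The delta method gives

$$(4.9)\qquad\sqrt n(\widehat{SR}_n-SR)=n^{-1/2}\sum_{t=1}^nX_t+o_p(1),\qquad X_t=\frac{y_t-\mu}{\sigma_y}-SR\,\frac{(y_t-\mu)^2-\sigma_y^2}{2\sigma_y^2}.$$

Let $X_t^{(m)}$ be obtained by truncating the filter $(b_j)$ at lag $m$ and recentering. Then

$$(4.10)\qquad\|X-X^{(m)}\|_*\le C\sum_{j>m}|b_j| .$$

The sequence $X^{(m)}$ is stationary, square-integrable and $\rho^*$-mixing. By the central limit theorem for such sequences [2], its normalized sums converge to $N(0,\omega_m^2)$, where $\omega_m^2$ is the limit of their variances. By (4.10), $\omega_m$ converges to some $\omega$, and the first assertion follows.

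Let $f$ be bounded and Lipschitz. Consider the average over the windows of $f\big(l^{-1/2}\sum_{t=i}^{i+l-1}X_t^{(m)}\big)$. Its mean tends to $Ef(N(0,\omega_m^2))$. Its variance is $O(l/n+\rho(l-m))$, which tends to zero.

By stationarity, (4.9) and (4.10), replacing each argument by $\sqrt l(\widehat{SR}_{i,l}-SR)$ changes this average in $L^1$ by at most $C\sum_{j>m}|b_j|+o(1)$. Also $\sqrt l(\widehat{SR}_n-SR)\to0$ in probability. Letting $n\to\infty$ and then $m\to\infty$ proves the second assertion. □
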